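# Online confidence intervals in particle filters from depleted ancestry: the clan estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lag-based variance estimators for particle filters, including the ALVar estimator of Mastrototaro and Olsson, avoid generations from which only a few ancestors survive. We show that these depleted generations yield asymptotically exact confidence intervals. Cutting the ancestral tree of an auxiliary particle filter at its $d$ oldest branch points produces $d$ contrasts that behave as independent copies of the Monte Carlo error. The resulting Student interval needs no lag and is computed online, with time and memory per step linear in the number $N$ of particles. We assume multinomial resampling at every step, two-sided bounds on the weights and on the mass of the normalised semigroup, exponential forgetting on a time scale $\tau$, and a bounded test function with non-degenerate asymptotic variance. For fixed $d$, the coverage error is then at most $C(\tau/N)^c$ at every time. Conversely, no estimator that sees only the output of the run is consistent for the asymptotic variance throughout the range $\tau=o(N)$. Lag-based normal intervals can be valid throughout this range only if they use lags of order $N$.

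## 1. Introduction

This paper constructs online confidence intervals for *particle filters*, or *sequential Monte Carlo* (SMC) methods, from the part of the genealogy that is usually discarded. A particle filter approximates a sequence of distributions by $N$ weighted particles, which are alternately resampled and moved. Its error satisfies a central limit theorem (CLT) whose variance is rarely available in closed form [6]. Error bars are therefore usually obtained by estimating this variance consistently.

Chan and Lai [5] showed that a single run suffices: one groups the particles by their time-zero ancestors and compares the groups. Their estimator was developed in [13, 7] and, recently, in [4]. It collapses in long runs, since the ancestral lines coalesce within a number of steps of order $N$ [12]. Olsson and Douc [16] grouped the particles instead by their ancestors $\lambda$ steps back, which introduces a bias unless the lag $\lambda$ exceeds the memory of the model. Backward sampling [11] avoids the lag, at a cost at least quadratic in $N$. The ALVar estimator of Mastrototaro and Olsson [14] selects the lag online, by declaring old generations *depleted* and dropping them for good. In these works consistency is established at a fixed time as $N\to\infty$, and the time-uniform bias bounds of [16] concern the resulting limit.

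We ask whether depleted generations are in fact useless. A generation with a handful of surviving ancestors cannot be expected to give a consistent variance estimate. It is, however, old enough to capture almost any amount of memory. We prove two results about such generations.

First, they are *sufficient*. Each of the $d$ oldest branch points of the ancestral tree defines a contrast between two groups of particles. Under the stability and non-degeneracy assumptions of Section 2.3, these contrasts and the error of the filter are jointly close to $d+1$ independent, identically distributed Gaussian variables (Theorem 3.2). The distance is at most $C(\tau/N)^c$ at every time, where $\tau$ is the memory of the model. One run thus gives the Student inference that one would get from independent replicates, without knowledge of $\tau$. The range $\tau=o(N)$ is the natural one, since beyond it the filter itself need not converge. As far as we know, this is the first genealogy-based interval with a coverage guarantee that is uniform both in time and over this range.

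Second, they are *necessary* for such a guarantee. Suppose that a variance estimator sees only the output of the run and is consistent in a model without memory. Then its normal intervals have coverage tending to zero along some sequence of models with $\tau=o(N)$. This applies to every rule, adaptive or not, that selects lags $o(N)$ in the memoryless model (Theorem 3.4).

Several ingredients have precedents. Student intervals from a fixed number of batches are classical in simulation output analysis [10]; see [2] for related intervals in Markov chain Monte Carlo. The conflict between consistency and robustness was identified for long-run variance estimation in time series by Müller [15], whose work suggested Theorem 3.4. Our contrasts are unbalanced Haar coefficients [9] and resemble Felsenstein's phylogenetic contrasts [8]. We store the tree as a coalescent point process [18]. The main new difficulty is that the groups are chosen by the particle system itself, and that they compete with one another at every resampling step.

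Section 2 gives the setting and the assumptions. Section 3 describes the estimator and states the results, and Section 4 illustrates their scope. The two theorems are proved in Appendices A and B.

## 2. Preliminaries

### 2.1. Notation

For a measure $\mu$, a kernel $\mathbf K$ and a bounded measurable function $f$, we write $\mu f=\int f\,d\mu$ and $\mathbf Kf(x)=\int f(x')\,\mathbf K(x,dx')$. Juxtaposition of kernels denotes composition. The supremum norm is $\|\cdot\|$, the Euclidean norm is $|\cdot|$, and $1$ denotes the unit function. The distribution on $\{1,\dots,N\}$ with probabilities proportional to $(p_i)$ is $\mathsf{Cat}((p_i)_i)$.

### 2.2. Model setup

We use the framework of [14]. Let $(\mathsf X_n)_{n\ge0}$ be measurable spaces, $\chi$ a finite measure on $\mathsf X_0$, and $\mathbf L_n$ a bounded kernel from $\mathsf X_n$ to $\mathsf X_{n+1}$. Put $\mathbf L_{m,n}=\mathbf L_m\cdots\mathbf L_{n-1}$, with $\mathbf L_{n,n}$ the identity. (The second index is shifted by one relative to [14].) The target distributions are
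$$
\phi_n=\frac{\chi\mathbf L_{0,n}}{\chi\mathbf L_{0,n}1},\qquad n\ge0 .
$$
For instance, let $\mathbf L_n(x,dx')=\mathbf M_n(x,dx')g_{n+1}(x')$, where $\mathbf M_n$ is the transition kernel of a hidden chain and $g_{n+1}$ is the likelihood of the next observation. Then $(\phi_n)$ is the flow of filter distributions.

### 2.3. Sequential Monte Carlo methods

The *auxiliary particle filter* (APF) [17] uses positive functions $\vartheta_n$, a probability measure $\nu$ and Markov kernels $\mathbf P_n$ such that
$$
\chi(dx)=\gamma_{-1}(x)\,\nu(dx),\qquad \mathbf L_n(x,dx')=\gamma_n(x,x')\,\mathbf P_n(x,dx').
$$
Given the sample $(\xi_n^i,\omega_n^i)_{i=1}^N$, it generates, independently for each $i$,
$$
I_{n+1}^i\sim\mathsf{Cat}\big((\omega_n^j\vartheta_n(\xi_n^j))_j\big),\qquad
\xi_{n+1}^i\sim\mathbf P_n(\xi_n^{I_{n+1}^i},\cdot),\qquad
\omega_{n+1}^i=\frac{\gamma_n(\xi_n^{I_{n+1}^i},\xi_{n+1}^i)}{\vartheta_n(\xi_n^{I_{n+1}^i})}.
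\tag{2.1}
$$
The estimate of $\phi_nh$ is $\phi_n^Nh=\Omega_n^{-1}\sum_i\omega_n^ih(\xi_n^i)$, where $\Omega_n=\sum_i\omega_n^i$.

We treat the initial importance sampling step as an instance of (2.1). At time $-1$ there are $N$ dummy particles of unit weight in a one-point space, with $\mathbf L_{-1}=\chi$, $\mathbf P_{-1}=\nu$ and $\vartheta_{-1}=1$. Let $\mathcal F_n$ be generated by the particles and indices up to time $n$. It is trivial for $n<0$.

Multiplying $\chi$, $\mathbf L_n$ or $\vartheta_n$ by constants changes neither the targets, the law of the particles, nor the normalised weights. For the analysis we therefore normalise so that $\chi1=\phi_n\mathbf L_n1=\phi_n\vartheta_n=1$. Then $\phi_m\mathbf L_{m,n}=\phi_n$.

**Assumption 1.** There are $\kappa\ge1$ and $\tau\ge1$ such that, for all $-1\le m\le n$:

(i) the functions $\gamma_m$, $\vartheta_m$ and $\mathbf L_{m,n}1$ take values in $[1/\kappa,\kappa]$;

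(ii) $\|\mathbf L_{m,n}f\|\le\kappa e^{-(n-m)/\tau}\|f\|$ for every bounded $f$ with $\phi_nf=0$.

We call $\tau$ the *memory* of the model. The usual strong mixing conditions imply Assumption 1; see Section 4.1.

Given a time $n$ and a bounded function $h$ on $\mathsf X_n$, put
$$
f_t=\mathbf L_{t,n}(h-\phi_nh),\qquad
\tilde{\mathbf L}_t(x,dx')=\frac{\gamma_t(x,x')}{\vartheta_t(x)}\,\mathbf L_t(x,dx').
$$
The asymptotic variance of $\sqrt N(\phi_n^Nh-\phi_nh)$, given in [14, Section 2.3], then reads
$$
\sigma_n^2(h)=\sum_{t=0}^nv_t,\qquad v_t=\phi_{t-1}\tilde{\mathbf L}_{t-1}(f_t^2).
\tag{2.2}
$$

**Assumption 2.** $\;0<\sum_{t=0}^n\|f_t\|^2\le\kappa\,\sigma_n^2(h)$.

Under Assumption 1 the sum is at most $2\kappa^2\tau\|h-\phi_nh\|^2$. Hence Assumption 2 holds, with a larger $\kappa$, whenever $\sigma_n^2(h)/(\tau\|h-\phi_nh\|^2)$ is bounded below. For a fixed model and uniformly bounded test functions, it is enough that the asymptotic variances stay away from zero.

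### 2.4. Estimation of the asymptotic variance

The *Enoch index* $E_{m,n}^j$ is the index of the time-$m$ ancestor of $\xi_n^j$. We call the non-empty sets $\{j:E_{m,n}^j=i\}$ the *families of generation $m$ at time $n$*. The *weight* and the *mean* of a set $F$ of time-$n$ particles are
$$
p_F=\sum_{j\in F}\frac{\omega_n^j}{\Omega_n},\qquad
\mu_F=\frac1{p_F}\sum_{j\in F}\frac{\omega_n^j}{\Omega_n}h(\xi_n^j).
$$
The estimator of [16] is
$$
\hat\sigma_{n,\lambda}^2(h)=N\sum_Fp_F^2\,(\mu_F-\phi_n^Nh)^2,
\tag{2.3}
$$
where $F$ ranges over the families of generation $(n-\lambda)\vee0$. The choice $\lambda=n$ gives the Chan–Lai estimator. ALVar takes the lag $\lambda_n$ that maximises (2.3) over $\lambda\le\lambda_{n-1}+1$.

## 3. Main results

### 3.1. The clan estimator

Fix $d\ge1$ and let $N>d$. To give the tree old branches from the start, add a generation $-2$ of $d+1$ *founders*, and let dummy particle $i$ descend from founder $\lceil(d+1)i/N\rceil$. This has no effect on the filter.

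Order the time-$n$ particles lexicographically by their ancestral words $(E^j_{-2,n},\dots,E^j_{n,n})$. For $1\le j<N$, let $b_n^j$ be the first generation at which the $j$th and $(j+1)$th words differ. Thus $b_{-1}^j=-2$ at the $d$ boundaries between founders, and $b_{-1}^j=-1$ elsewhere.

Cut the ordered list at the $d$ smallest entries of $b_n$, taken in increasing order with ties broken from left to right. We call the resulting $d+1$ blocks *clans*. They are unions of families of the oldest generation that still has more than $d$ distinct Enoch indices. The *clan estimator* and its confidence interval are
$$
\tilde\sigma_{n,d}^2(h)=\frac Nd\sum_{\text{clans }F}p_F\,(\mu_F-\phi_n^Nh)^2,
\qquad
\mathcal I_n(h)=\Big[\phi_n^Nh\pm t_{d,1-\alpha/2}\,\frac{\tilde\sigma_{n,d}(h)}{\sqrt N}\Big],
\tag{3.1}
$$
where $t_{d,1-\alpha/2}$ is the $(1-\alpha/2)$-quantile of Student's distribution with $d$ degrees of freedom. The weights enter (3.1) linearly, whereas they are squared in (2.3).

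The $r$th cut divides one existing block into a left part $F$ and a right part $F'$. Define
$$
W_n^0=\sqrt N(\phi_n^Nh-\phi_nh),\qquad
W_n^r=\sqrt{\frac{Np_Fp_{F'}}{p_F+p_{F'}}}\;(\mu_F-\mu_{F'}),\quad 1\le r\le d .
$$
The error $W_n^0$ is unknown, while the contrasts $W_n^1,\dots,W_n^d$ are observed. The $r$th cut increases $N\sum_Fp_F(\mu_F-\phi_n^Nh)^2$, summed over the current blocks, by $(W_n^r)^2$. Hence
$$
\tilde\sigma_{n,d}^2(h)=\frac1d\sum_{r=1}^d(W_n^r)^2 .
\tag{3.2}
$$

**Algorithm 1 (clan estimator).**

*Data:* $(\xi_n^j,\omega_n^j)_{j=1}^N$, stored in lexicographic order, and $(b_n^j)_{j=1}^{N-1}$.

1. Perform the APF update (2.1).
2. Sort the new particles stably so that $I_{n+1}^1\le\dots\le I_{n+1}^N$.
3. For $1\le j<N$, set $b_{n+1}^j\leftarrow n+1$ if $I_{n+1}^j=I_{n+1}^{j+1}$. Otherwise set $b_{n+1}^j\leftarrow\min\{b_n^i:I_{n+1}^j\le i<I_{n+1}^{j+1}\}$.
4. Cut at the $d$ smallest entries of $b_{n+1}$ and evaluate (3.1).

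The storage order does not affect the law of the filter. In the proofs we keep the original labels of (2.1).

**Lemma 3.1.**

*(i) Algorithm 1 updates the order and the array $b_n$ correctly, with $\mathcal O(N)$ additional operations and stored numbers.*

*(ii) Let $-2\le m<k\le n$. Suppose that generation $m$ has at least $d+1$ families at time $k$, and that all of them have descendants at time $n$. Then the clans at time $k$ are unions of these families, the clans at time $n$ are their sets of descendants, and the cuts are made in the same order at both times.*

*Proof.* (i) Children are ordered first by their parents and then by their own labels, and the words of siblings differ only in generation $n+1$. In a sorted list of words, the first position at which two words differ is the minimum of the corresponding positions for the adjacent pairs between them. Step 2 is a counting sort, the ranges in Step 3 are disjoint, and Step 4 is a linear-time selection.

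(ii) The families of generation $m$ are contiguous, and the entries of the array that are at most $m$ sit exactly at their boundaries. The order and the values of these entries are determined by the words of the surviving generation-$m$ ancestors, which are the same at times $k$ and $n$. There are at least $d$ such entries, so they include all the cuts. ∎

### 3.2. Theoretical results

#### 3.2.1. Depleted generations are sufficient

**Theorem 3.2.** *For every $\kappa\ge1$ and $d\ge1$ there are $C=C(\kappa,d)$ and $c=c(\kappa)>0$ with the following property. Let $N>d$ and $n\ge0$, and let Assumptions 1 and 2 hold. Put $W_n=(W_n^0,\dots,W_n^d)$, and let $Z$ be standard Gaussian in $\mathbb R^{d+1}$. Then for every convex Borel set $K\subset\mathbb R^{d+1}$, almost surely,*
$$
\Big|\,\mathbb P\big(W_n/\sigma_n(h)\in K\mid\mathcal F_{n-N}\big)-\mathbb P(Z\in K)\Big|\le C\Big(\frac\tau N\Big)^c .
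$$

The same bound follows without conditioning. The proof shows that the clans are already determined, and have substantial weight, about $\sqrt{\tau N}$ steps before time $n$. The remaining window is long enough for the model to forget its past, but too short for the weights of the clans to change appreciably. The exponent we obtain is very small, so the bound expresses uniformity and is not a numerical guide.

The second statement below concerns the failure rate along one run with a fixed number of particles.

**Corollary 3.3.** *Let $\alpha\in(0,1)$. Under the assumptions of Theorem 3.2,*
$$
\big|\mathbb P(\phi_nh\notin\mathcal I_n(h))-\alpha\big|\le2C(\tau/N)^c .
$$
*If Assumption 2 holds at every time $n$ for a function $h_n$, with the same $\kappa$, then almost surely*
$$
\limsup_{T\to\infty}\Big|\frac1T\sum_{n<T}\mathbb 1\{\phi_nh_n\notin\mathcal I_n(h_n)\}-\alpha\Big|\le2C(\tau/N)^c .
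$$

*Proof.* By (3.2), the interval fails exactly when $W_n$ lies in one of the two disjoint convex cones
$$
\Big\{z:\ \pm z_0>t_{d,1-\alpha/2}\,\Big(d^{-1}\sum_{r=1}^dz_r^2\Big)^{1/2}\Big\}.
$$
Each has Gaussian measure $\alpha/2$. The failure probability given $\mathcal F_{n-N}$ is therefore within $2C(\tau/N)^c$ of $\alpha$. The failure indicators minus these conditional probabilities form bounded martingale differences along each residue class of $n$ modulo $N$. Their averages thus tend to zero almost surely. ∎

#### 3.2.2. Depleted generations are necessary

For fixed $d$ the clan estimator is not consistent. We now show that inconsistency cannot be avoided.

Let $\mathsf X_t=\{-1,1\}\times[0,1)$ for all $t\ge0$, let $h(z,u)=z$, and consider time $n=N$. Denote by $\mathcal C_N(\tau)$ the class of models on these spaces that satisfy Assumptions 1 and 2 with $\kappa=1$ and memory $\tau$. In the *reference model*, $\chi=\nu$ and all the measures $\mathbf L_t(x,\cdot)=\mathbf P_t(x,\cdot)$ are uniform, and $\vartheta_t=1$. This model belongs to $\mathcal C_N(1)$ and has $\sigma_N^2(h)=1$. We write $\mathbb P^\circ$ for the law of its run.

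A *single-run statistic* is a measurable function, the same for all models, of all the particles, weights and ancestor indices up to time $N$. The Chan–Lai, fixed-lag, ALVar and clan estimators are of this kind. Estimators that evaluate transition densities, such as that of [11], are not.

**Theorem 3.4.**

*(i) Let $V_N\ge0$ be single-run statistics with $V_N\to1$ in $\mathbb P^\circ$-probability. Then there are $\tau_N=o(N)$ and models in $\mathcal C_N(\tau_N)$ along which $V_N/\sigma_N^2(h)\to0$ in probability. Along these models, the coverage of $[\phi_N^Nh\pm q\sqrt{V_N/N}]$ tends to zero for every $q>0$.*

*(ii) The hypothesis of (i) holds for $V_N=\hat\sigma^2_{N,\Lambda_N}(h)$ whenever the lag $\Lambda_N$ is a single-run statistic with $\Lambda_N/N\to0$ in $\mathbb P^\circ$-probability.*

*(iii) Let $R_N\ge0$ be single-run statistics and $\alpha\in(0,1)$. Suppose that the coverage of $[\phi_N^Nh\pm R_N/\sqrt N]$ has lower limit at least $1-\alpha$ along every sequence of models in $\mathcal C_N(\tau_N)$ with $\tau_N=o(N)$. Then there are $c_1,c_2>0$ such that*
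$$
\liminf_{N\to\infty}\mathbb P^\circ(R_N\ge x)\ge c_1e^{-c_2x^2}\qquad\text{for all }x>0 .
$$

By (i), no single-run statistic is ratio-consistent throughout the range $\tau=o(N)$. By Corollary 3.3, the clan interval has asymptotically exact coverage along the very models constructed in (i). Part (ii) covers, in particular, the logarithmic lags for which ALVar was designed.

Part (iii) says that any error bar valid throughout the range must keep a random width in the limit, with an upper tail at least Gaussian. This is sharp up to the constants, since for the clan interval $R_N$ converges in law under $\mathbb P^\circ$ to $t_{d,1-\alpha/2}(\chi_d^2/d)^{1/2}$.

## 4. Illustrations

The following illustrations are analytic; we report no simulations.

### 4.1. Strongly and slowly mixing models

Consider the bootstrap filter, for which $\mathbf P_n=\mathbf M_n$, $\vartheta_n=1$ and $\gamma_{n}\propto g_{n+1}$. Suppose that for some integer $T\ge1$, some $r\ge1$, and all $n,x,x'$,
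$$
0<\sup g_n\le r^{1/T}\inf g_n,\qquad
\mathbf M_n\cdots\mathbf M_{n+T-1}(x,\cdot)\le r\,\mathbf M_n\cdots\mathbf M_{n+T-1}(x',\cdot).
$$
For $T=1$ this is the classical strong mixing condition. Large values of $T$ describe a slowly evolving state with frequent, weakly informative observations.

Assumption 1 follows by the standard argument [6, Chapter 4]. We have $\mathbf L_{m,m+T}(x,\cdot)\le r^2\mathbf L_{m,m+T}(x',\cdot)$, and $\mathbf L_{m,n}1$ takes values in $[r^{-2},r^2]$. The Markov kernel $\mathbf L_{m,n}/\mathbf L_{m,n}1$ is a product of Markov kernels, of which $\lfloor(n-m)/T\rfloor$ have Dobrushin coefficient at most $1-r^{-4}$. Hence one may take $\kappa=2er^2$ and $\tau=r^4T$.

For fixed $r$, and test functions satisfying Assumption 2 with a fixed constant, the coverage error therefore vanishes uniformly in time as $T/N\to0$. Our assumptions do not cover the non-compact examples of [14], and we do not treat adaptive resampling.

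### 4.2. The choice of $d$

Every fixed $d$ gives asymptotically exact coverage, and larger values give narrower intervals. The table shows the mean of the limit law of the width of the 95% interval, relative to the interval that uses the true variance.

| $d$ | 5 | 10 | 30 | 100 |
|---|---|---|---|---|
| $t_{d,0.975}\,\mathbb E(\chi_d^2/d)^{1/2}/1.96$ | 1.25 | 1.11 | 1.03 | 1.01 |

Student intervals can also be obtained from $d+1$ independent filters with $N/(d+1)$ particles each. That changes the estimator and multiplies its leading bias by $d+1$. Algorithm 1 leaves the filter unchanged, and the same clans serve every test function.

## Appendix A. Proof of Theorem 3.2

Throughout, $C$ denotes constants that depend only on $\kappa$ and $d$. We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on $\mathcal F_t$. By Assumption 1(i), all weights $\omega_t^j$ lie in $[\kappa^{-2},\kappa^2]$.

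### A.1. Restarted particle measures

We use the unnormalised particle measures of [6], restarted at a time $s\ge-1$ and restricted to the descendants of an $\mathcal F_s$-measurable set $A\subset\{1,\dots,N\}$. For $t\ge s$, let
$$
\Gamma_t^Af=\frac1{\Omega_s}\prod_{u=s}^{t-1}\Big(\frac1N\sum_i\omega_u^i\vartheta_u(\xi_u^i)\Big)\sum_{j:\,E_{s,t}^j\in A}\omega_t^jf(\xi_t^j).
$$
We omit $A$ when it is the full set, so $\Gamma_s=\phi_s^N$. By (2.1), $\Gamma_{t+1}^Af$ is the average of the $N$ variables
$$
X^j=(\Gamma_t\vartheta_t)\,\omega_{t+1}^jf(\xi_{t+1}^j)\,\mathbb 1\{E_{s,t+1}^j\in A\}.
\tag{A.1}
$$
Given $\mathcal F_t$, these are i.i.d., with
$$
\mathbb E_tX^j=\Gamma_t^A\mathbf L_tf,\qquad
\mathbb E_t(X^j)^2=(\Gamma_t\vartheta_t)\,\Gamma_t^A\tilde{\mathbf L}_t(f^2).
\tag{A.2}
$$
In particular, $(\Gamma_u^A\mathbf L_{u,t}f)_{s\le u\le t}$ is a martingale.

**Lemma A.1.** *Let $s\le t\le s+N$. Then $\mathbb E_s(\Gamma_t1)^3\le C$. For every bounded $f$ and disjoint $\mathcal F_s$-measurable sets $A_1,A_2,\dots$,*
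$$
\sum_i\mathbb E_s\max_{s\le u\le t}\big(\Gamma_u^{A_i}\mathbf L_{u,t}f-\Gamma_s^{A_i}\mathbf L_{s,t}f\big)^2\le C\|f\|^2\,\frac{t-s}N .
$$

*Proof.* Put $U_u=\Gamma_u\mathbf L_{u,t}1$. Given $\mathcal F_u$, the variable $U_{u+1}$ is an average of $N$ i.i.d. variables with mean $U_u$ and values in $[0,\kappa^5U_u]$. Expanding the cube about $U_u$ gives $\mathbb E_uU_{u+1}^3\le(1+C/N)U_u^3$. Since $U_s\le\kappa$ and $U_t=\Gamma_t1$, the first claim follows.

By (A.2), the increment of the $i$th martingale after time $u$ has conditional variance at most $\kappa^6N^{-1}\|f\|^2\,(\Gamma_u1)(\Gamma_u^{A_i}1)$. Sum over $i$ and $u$, and apply the first claim and Doob's inequality. ∎

### A.2. Old families are not small

The next lemma uses no forgetting. Its exponent depends on $\kappa$, as is typical of anti-concentration bounds for martingales whose conditional variances are known only up to constants; compare [1].

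**Lemma A.2.** *There is $c_0=c_0(\kappa)\in(0,1)$ such that the following holds. Let $m\ge-1$, let $1\le M\le\ell\le N$ be integers, and put $k=m+\ell$. Outside an event of $\mathbb P_m$-probability at most*
$$
C\frac\ell N+C\frac N\ell\Big(\frac M\ell\Big)^{c_0},
$$
*generation $m$ has at least $d+1$ families at time $k$, and each of them has weight at least $M/(2\kappa N)$.*

*Proof.* Take $s=m$ and consider the martingales
$$
Y_t^i=N\,\Gamma_t^{\{i\}}\mathbf L_{t,k}1,\qquad \bar Y_t=\frac1N\sum_iY_t^i,\qquad m\le t\le k .
$$
Initially $Y_m^i\le\kappa^5$ and $\bar Y_m\in[1/\kappa,\kappa]$. At time $k$, the descendants of $i$ have weight $Y_k^i/(N\bar Y_k)$.

*Step 1: stopping.* Put
$$
B=2\kappa^6,\qquad\beta=\frac1{6B},\qquad\eta=\beta\wedge\frac1{2\kappa(d+1)}.
$$
Let $\zeta$ be the first $t\le k$ at which $\bar Y_t\notin[1/(2\kappa),2\kappa]$ or $\max_iY_t^i>\eta N$, with $\zeta=\infty$ if there is none. We may assume $\eta N\ge2\kappa^5$, since otherwise the lemma is trivial for large $C$. Apply Lemma A.1 to the full set and to the singletons. Chebyshev's inequality gives
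$$
\mathbb P_m(\zeta\le k)\le C\ell/N .
$$
On $\{\zeta>k\}$ every family has weight at most $2\kappa\eta\le1/(d+1)$, so there are at least $d+1$ families. It remains to rule out families with $0<Y_k^i\le M$.

*Step 2: Laplace transforms.* On $\{\zeta>t\}$, write $y=Y_t^i$. We claim that
$$
e^{-y/(x+\beta)}\le\mathbb E_t\,e^{-Y_{t+1}^i/x}\le e^{-y/(x+B)}\qquad\text{for all }x\ge B .
\tag{A.3}
$$
By (A.1), $Y_{t+1}^i$ is a sum of $N$ conditionally i.i.d. copies of a variable $X$ with mean $y/N$ and values in $\{0\}\cup[1/B,B]$. Put $\theta=1/x$ and $p=\mathbb E_t(1-e^{-\theta X})$, so that the middle term of (A.3) equals $(1-p)^N$. Since $a-a^2/2\le1-e^{-a}\le a-a^2/3$ on $[0,1]$,
$$
y\theta(1-B\theta/2)\le Np\le y\theta(1-2\beta\theta).
$$
The upper bound in (A.3) follows from $(1-p)^N\le e^{-Np}$ and $1-B\theta/2\ge1/(1+B\theta)$. For the lower bound, note that $p\le\eta\theta\le\beta\theta$. Therefore
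$$
-N\log(1-p)\le\frac{Np}{1-p}\le y\theta\,\frac{1-2\beta\theta}{1-\beta\theta}\le\frac{y\theta}{1+\beta\theta}.
$$

*Step 3: a contracting test function.* For $r\ge0$, put
$$
x_r=2B(M+r),\qquad z_r=B+\beta r,\qquad \Psi_r(y)=e^{-y/x_r}-e^{-y/z_r}\ge0 .
$$
Let $r=k-t\ge1$. On $\{\zeta>t\}$, the two sides of (A.3) give
$$
\mathbb E_t\Psi_{r-1}(Y_{t+1}^i)\le e^{-y/(x_r-B)}-e^{-y/z_r}.
$$
Set $\theta_1=1/x_r$, $\theta_2=1/(x_r-B)$ and $\theta_3=1/z_r$, so that $\theta_1<\theta_2<\theta_3$. By convexity of $\theta\mapsto e^{-y\theta}$, the right-hand side is at most
$$
\Big(1-\frac{\theta_2-\theta_1}{\theta_3-\theta_1}\Big)\Psi_r(y)\le\Big(1-\frac{Bz_r}{x_r^2}\Big)\Psi_r(y).
$$
For $r\ge M$ we have $Bz_r/x_r^2\ge c_0/r$, where $c_0=\beta/(16B)$. Iterate over $r=1,\dots,\ell$, using $\Psi_r\ge0$ to pass from $\{\zeta>t+1\}$ to $\{\zeta>t\}$. Since $\Psi_\ell(y)\le y/(\beta\ell)$, we obtain
$$
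\mathbb E_m\Big[\mathbb 1\{\zeta>k\}\sum_i\Psi_0(Y_k^i)\Big]
\le\Big(\frac M\ell\Big)^{c_0}\sum_i\Psi_\ell(Y_m^i)
\le\Big(\frac M\ell\Big)^{c_0}\frac{\kappa N}{\beta\ell}.
$$
On $\{\zeta>k\}$, a non-zero $Y_k^i$ is at least $1/B$. For $1/B\le y\le M$ we have $\Psi_0(y)\ge e^{-1}(1-e^{-1/(2B^2)})$. Markov's inequality completes the proof. ∎

### A.3. Gaussian approximation over the final window

From now on, rescale $h$ so that $\sigma_n(h)=1$, and put
$$
\delta=(\tau/N)^{1/24},\qquad w=\lceil N\delta^{12}\rceil,\qquad k=(n-2w)\vee(-1).
$$
We may assume that $\delta$ is smaller than a constant depending on $\kappa$ and $d$, since otherwise the theorem is trivial. Note that
$$
N\ge\delta^{-24},\qquad \delta^{12}\le w/N\le2\delta^{12},\qquad w/\tau\ge\delta^{-12}.
$$
Take $s=k$, and let $A_0,\dots,A_d$ be an $\mathcal F_k$-measurable partition of $\{1,\dots,N\}$. Define
$$
\pi_i=\Gamma_k^{A_i}\mathbf L_{k,n}1,\qquad
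\hat\pi_i=\Gamma_n^{A_i}1,\qquad
S_i=\sqrt N\,\Gamma_n^{A_i}f_n .
$$
Let $\bar\pi=\sum_i\pi_i\in[1/\kappa,\kappa]$ and $D=\bar\pi\,\mathrm{diag}(\pi_0,\dots,\pi_d)$. The Gaussian vector $Z$ is taken independent of the run.

**Lemma A.3.** *We have $\mathbb E_k|\hat\pi-\pi|^2\le C\delta^{12}$ and $\mathbb E_k|S|^2\le C$. If $G$ is a smooth function whose partial derivatives of orders one to three are bounded by one, then*
$$
\big|\mathbb E_kG(S)-\mathbb E_kG(D^{1/2}Z)\big|\le C\delta^6 .
$$

*Proof.* The first bound follows directly from Lemma A.1.

*Step 1: early terms.* Put $a_t=\|f_t\|$. Then $a_{-1}=0$, $\sum_ta_t^2\le\kappa$ and $v_t\le\kappa^2a_t^2$. Since $\phi_tf_t=0$, Assumption 1(ii) gives $a_{t-j}\le\kappa e^{-j/\tau}a_t$. Taking $j=w$ and summing,
$$
\sum_{t\le n-w}a_t^2\le\kappa^3e^{-2w/\tau}\le C\delta^6 .
\tag{A.4}
$$
If $k\ge0$, compare $a_k$ with each of the last $w$ values of $a_t$. This gives
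$$
Na_k^2\le(N/w)\,\kappa^3e^{-2w/\tau}\le C\delta^{12},
\tag{A.5}
$$
which also holds trivially if $k=-1$.

*Step 2: every group approximates the target.* Let $k\vee(n-w)\le t\le n$, and let $g$ be bounded on $\mathsf X_t$. The function $g^\circ=g-(\phi_tg)\,\mathbf L_{t,n}1$ satisfies $\phi_tg^\circ=0$, and
$$
\Gamma_k^{A_i}\mathbf L_{k,t}g=\pi_i\,\phi_tg+\Gamma_k^{A_i}\mathbf L_{k,t}g^\circ .
$$
The last term vanishes if $k=-1$. Otherwise $t-k\ge w$, and its absolute value is at most $Ce^{-w/\tau}\|g\|$. With Lemma A.1, this yields
$$
\mathbb E_k\big(\Gamma_t^{A_i}g-\pi_i\,\phi_tg\big)^2\le C\delta^{12}\|g\|^2 .
\tag{A.6}
$$

*Step 3: conditional covariances.* For $k<t\le n$, let $X_{t,j}\in\mathbb R^{d+1}$ have coordinates
$$
(\Gamma_{t-1}\vartheta_{t-1})\,\omega_t^jf_t(\xi_t^j)\,\mathbb 1\{E_{k,t}^j\in A_i\},\qquad0\le i\le d,
$$
and put $\Delta_{t,j}=N^{-1/2}(X_{t,j}-\mathbb E_{t-1}X_{t,j})$. By (A.1) and (A.2),
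$$
S=S^\circ+\sum_{t=k+1}^n\sum_{j=1}^N\Delta_{t,j},\qquad S_i^\circ=\sqrt N\,\Gamma_k^{A_i}f_k,
$$
and $|S^\circ|\le C\delta^6$ by (A.5). The sets $A_i$ are disjoint, so the conditional covariance matrix $\Sigma_t$ of $X_{t,j}$ has entries
$$
\Sigma_t(i,i')=\mathbb 1\{i=i'\}\,(\Gamma_{t-1}\vartheta_{t-1})\,\Gamma_{t-1}^{A_i}\tilde{\mathbf L}_{t-1}(f_t^2)
-(\Gamma_{t-1}^{A_i}f_{t-1})(\Gamma_{t-1}^{A_{i'}}f_{t-1}).
$$
Lemma A.1 gives $\mathbb E_k|\Sigma_t|\le Ca_t^2$ for all $t$, and hence $\mathbb E_k|S|^2\le C$.

For $t>n-w$, apply (A.6) at time $t-1$ to $\vartheta_{t-1}$, $\tilde{\mathbf L}_{t-1}(f_t^2)$ and $f_{t-1}$. Their $\phi_{t-1}$-integrals are $1$, $v_t$ and $0$, and their norms are at most $\kappa$, $\kappa^3a_t^2$ and $\kappa a_t$. The Cauchy–Schwarz inequality gives $\mathbb E_k|\Sigma_t-v_tD|\le C\delta^6a_t^2$. Using (A.4) for the remaining times,
$$
\sum_{t=k+1}^n\mathbb E_k|\Sigma_t-v_tD|\le C\delta^6 .
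\tag{A.7}
$$

*Step 4: Lindeberg replacement.* Work conditionally on $\mathcal F_k$. Replace the $\Delta_{t,j}$ one at a time, starting from the last, by independent centred Gaussian vectors with covariances $v_tD/N$. Given $\mathcal F_{t-1}$, the earlier increments and the later Gaussian vectors, $\Delta_{t,j}$ is centred with covariance $\Sigma_t/N$. By Lemma A.1, both $\Delta_{t,j}$ and its replacement have third absolute moments at most $CN^{-3/2}a_t^3$ under $\mathbb E_k$.

Taylor's formula and (A.7) therefore bound the total change in the expectation of $G$ by
$$
C\sum_t\mathbb E_k|\Sigma_t-v_tD|+CN^{-1/2}\sum_ta_t^3\le C\delta^6 .
$$
The resulting vector has the law of $S^\circ+(1-\sum_{t=0}^kv_t)^{1/2}D^{1/2}Z$. By (A.4) and (A.5), this is within $C\delta^6$ of $D^{1/2}Z$ in $L^1$. ∎

### A.4. Conclusion of the proof

*Step 1: the clans have substantial weight at time $k$.* Put $M=\lceil N\delta\rceil$ and $\ell=\lceil N\delta^{c_0/3}\rceil$. For small $\delta$ we have $\ell+2w\le N$. Let $m=k-\ell$ if $k-\ell\ge-1$, and $m=-2$ otherwise. Let $\mathcal E\in\mathcal F_k$ be the event that generation $m$ has at least $d+1$ families at time $k$, each of weight at least $\delta/(2\kappa)$. We claim that
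$$
\mathbb P_{n-N}(\mathcal E^c)\le C\delta^{c_0/3}.
\tag{A.8}
$$
If $m\ge-1$, then $m\ge n-N$, and (A.8) follows from Lemma A.2 because
$$
(N/\ell)(M/\ell)^{c_0}\le2\delta^{2c_0/3-c_0^2/3}\le2\delta^{c_0/3}.
$$
If $m=-2$, then $n<N$ and $k+1<\ell$. Apply Lemma A.1 with $s=-1$, $t=k$ and $f=1$ to the sets $A$ of children of the founders, each of which has at least $N/(2d+2)$ elements. Outside an event of probability $C\ell/N$, every $\Gamma_k^A1$ is within a factor two of $\#A/N$. All $d+1$ families then have weight at least $1/(8d+8)$, which gives (A.8) for small $\delta$.

*Step 2: the clans persist.* Condition on $\mathcal F_k$, work on $\mathcal E$, and return to $s=k$. Every family $A$ of generation $m$ at time $k$ satisfies
$$
\Gamma_k^A\mathbf L_{k,n}1\ge\rho:=\delta/(2\kappa^2).
$$
If it has no descendants at time $n$, then $\Gamma_n^A1=0$. By Lemma A.1 and Chebyshev's inequality, this happens to some family with probability at most $C\delta^{12}/\rho^2\le C\delta^{10}$. Otherwise Lemma 3.1(ii) applies.

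Let $A_0,\dots,A_d$ be the clans at time $k$, so that $\pi_i\ge\rho$ for all $i$. Let $J_r,J_r'\subset\{0,\dots,d\}$ index the clans in the left and right parts of the block divided by the $r$th cut. For $x\in(0,\infty)^{d+1}$, write
$$
\bar x=\sum_ix_i,\qquad u_r=\sum_{i\in J_r}x_i,\qquad u_r'=\sum_{i\in J_r'}x_i .
$$
Define the matrix $H(x)$ by
$$
H_{0i}(x)=\frac1{\bar x},\qquad
H_{ri}(x)=\sqrt{\frac{u_ru_r'}{(u_r+u_r')\bar x}}\;\Big(\frac{\mathbb 1\{i\in J_r\}}{u_r}-\frac{\mathbb 1\{i\in J_r'\}}{u_r'}\Big),\quad 1\le r\le d .
$$
When all the families survive, $W_n=H(\hat\pi)S$.

*Step 3: orthogonality.* Every row satisfies $\bar x\sum_ix_iH_{ri}(x)^2=1$. For $r\ge1$ we also have $\sum_ix_iH_{ri}(x)=0$, and each earlier row is constant on $J_r\cup J_r'$. Thus $H(\pi)DH(\pi)^\top$ is the identity, and $H(\pi)D^{1/2}Z$ is standard Gaussian given $\mathcal F_k$.

On the ball $|x-\pi|\le\rho/2$ we have $x_i\ge\pi_i/2$ and $\bar x\ge1/(2\kappa)$. There the entries of $H$ are bounded by $C\delta^{-1/2}$, and their gradients by $C\delta^{-3/2}$. By Lemma A.3, $\hat\pi$ leaves this ball with probability at most $C\delta^{10}$, and $\mathbb E_k(|\hat\pi-\pi|\,|S|)\le C\delta^6$. Markov's inequality gives
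$$
\mathbb P_k\big(|W_n-H(\pi)S|>\delta\big)\le C\delta^{7/2}.
\tag{A.9}
$$

*Step 4: smoothing.* For a Borel set $K$, let $K^{(\epsilon)}$ be its closed $\epsilon$-neighbourhood. Mollification gives a smooth $\psi$ with $\mathbb 1_{K^{(\delta)}}\le\psi\le\mathbb 1_{K^{(3\delta)}}$ and derivatives up to order three bounded by $C\delta^{-3}$. Those of $\psi\circ H(\pi)$ are bounded by $C\delta^{-9/2}$. By (A.9) and Lemma A.3, on $\mathcal E$,
$$
\mathbb P_k(W_n\in K)\le\mathbb P(Z\in K^{(3\delta)})+C\delta^{3/2}.
$$
Apply this to a convex set $K$ and to its complement. The standard Gaussian measure of the $\epsilon$-neighbourhood of the boundary of a convex set is at most $\epsilon$ times a constant depending only on the dimension [3, Section 3]. Hence
$$
|\mathbb P_k(W_n\in K)-\mathbb P(Z\in K)|\le C\delta\qquad\text{on }\mathcal E .
$$
Together with (A.8), this proves the theorem with $c=c_0/72$. ∎

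## Appendix B. Proof of Theorem 3.4

### B.1. Models with hidden memory

Let $\varsigma:[0,1)\to\{-1,1\}$ be measurable with integral zero. Let $\tau\le N$ be a positive integer, $\varrho=e^{-1/\tau}$ and $\theta\in[0,1]$. Consider the following Markov chain $(z_t,u_t)$.

- The variable $u_0$ is uniform, and $u_{t+1}$ has conditional density $1+\varrho\,\varsigma(u_t)\varsigma(\cdot)$.
- For $t\ne N$, the sign $z_t$ is an independent fair coin.
- Given $u_N$ and the past, the sign $z_N$ has mean $\theta\,\varsigma(u_N)$.

Let $\chi=\nu$ be its initial law and $\mathbf L_t=\mathbf P_t$ its kernels, and take $\vartheta_t=1$. For $0\le m<t$,
$$
\mathbf L_{m,t}f(z,u)=\phi_tf+\varrho^{t-m}\varsigma(u)\,\phi_t(f\varsigma).
$$
Hence Assumption 1 holds with $\kappa=1$. Moreover, $f_N(z,u)=z$, and $f_t(z,u)=\theta\varrho^{N-t}\varsigma(u)$ for $0\le t<N$. Thus $v_t=\|f_t\|^2$, the model belongs to $\mathcal C_N(\tau)$, and
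$$
\sigma_N^2(h)=1+\theta^2\sum_{j=1}^N\varrho^{2j}\ge e^{-2}\theta^2\tau .
\tag{B.1}
$$
Write $\mathbb P^\varsigma$ for the law of the run up to time $N$.

These models also show that the filter itself can fail when $\tau$ is of order $N$. The mean square $e_t$ of $\phi_t^N\varsigma$ satisfies $e_0=1/N$ and $e_{t+1}=1/N+(1-1/N)\varrho^2e_t$. For $\theta=1$ and $N\ge2$, the mean squared error of $\phi_N^Nh$ is therefore $e_N\ge\tau/(4e^2N)$.

**Lemma B.1.** *For every event $\mathcal A$ determined by the run up to time $N$,*
$$
\inf_\varsigma\mathbb P^\varsigma(\mathcal A)\le\big(e^{N\theta^2}\,\mathbb P^\circ(\mathcal A)\big)^{1/2}.
$$

*Proof.* Write $\xi_t^i=(z_t^i,u_t^i)$ and $\varsigma_t^i=\varsigma(u_t^i)$. The joint law of the ancestor indices and the signs $(\varsigma_t^i,z_t^i)$ does not depend on the function $\varsigma$. Given these variables, the $Q=N(N+1)$ coordinates $u_t^i$ are independent and uniform on the sets $\{\varsigma=\varsigma_t^i\}$.

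Divide $[0,1)$ into $2J$ equal cells, and average over the functions $\varsigma$ that equal $1$ on $J$ cells and $-1$ on the others. At a point whose $Q$ coordinates lie in distinct cells, the averaged conditional density of $(u_t^i)$ is $2^Q$ times the probability that $Q$ given cells have prescribed signs. This tends to one as $J\to\infty$, as does the Lebesgue measure of the set of such points. The averaged law of the run thus converges in total variation to a law $\bar{\mathbb P}$ under which the $u_t^i$ are i.i.d. uniform and independent of the indices and the $z_t^i$.

The laws $\bar{\mathbb P}$ and $\mathbb P^\circ$ differ only through $(z_N^j)_j$. Their likelihood ratio is the average of $\prod_j(1+\theta\varsigma_N^jz_N^j)$ over the law of $(\varsigma_N^j)_j$ given the indices. By Jensen's inequality, its second moment under $\mathbb P^\circ$ is at most $(1+\theta^2)^N\le e^{N\theta^2}$. Since $\inf_\varsigma\mathbb P^\varsigma(\mathcal A)\le\bar{\mathbb P}(\mathcal A)$, the Cauchy–Schwarz inequality completes the proof. ∎

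### B.2. Proof of the three statements

**(i)** Let $\epsilon_N=\mathbb P^\circ(V_N>2)+1/N$, which tends to zero. For large $N$, put
$$
r_N=\big(\tfrac12\log(1/\epsilon_N)\big)^{1/2},\qquad\tau_N=\lceil N/r_N\rceil,\qquad\theta=r_N/\sqrt N .
$$
Then $r_N\to\infty$, $\tau_N=o(N)$ and $\theta\le1$. By Lemma B.1, we may choose $\varsigma$ with $\mathbb P^\varsigma(V_N>2)\le2\epsilon_N^{1/4}$. By (B.1), $\sigma_N^2(h)\ge e^{-2}r_N\to\infty$. Hence $V_N/\sigma_N^2(h)\to0$ in probability. The coverage is at most
$$
2\epsilon_N^{1/4}+\mathbb P^\varsigma\big(|W_N^0|\le q\sqrt2\big),
$$
which tends to zero by Theorem 3.2.

**(ii)** Under $\mathbb P^\circ$, the signs $z^j=z_N^j$ are fair, mutually independent, and independent of the indices. Let $\bar z$ be their average. Write $i\sim_\lambda j$ if $E^i_{N-\lambda,N}=E^j_{N-\lambda,N}$, and put
$$
Q_\lambda=\frac1N\sum_{i\sim_\lambda j}z^iz^j .
$$
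Let $\mathcal G_\lambda$ be generated by the indices and the products $z^iz^j$ with $i\sim_\lambda j$. Reversing all the signs in one family preserves both the law and the generators of $\mathcal G_\lambda$. It follows that $Q_\lambda=\mathbb E^\circ[N\bar z^2\mid\mathcal G_\lambda]$, so $(Q_\lambda)$ is a martingale with $Q_0=1$.

Two distinct lineages merge with probability $1/N$ per step, so $\mathbb E^\circ(Q_\lambda-1)^2\le2\lambda/N$. The triangle inequality also gives
$$
\big|\hat\sigma_{N,\lambda}(h)-Q_\lambda^{1/2}\big|^2\le N\bar z^2\sum_Fp_F^2,
$$
where $F$ ranges over the families of generation $N-\lambda$. The right-hand side is nondecreasing in $\lambda$ and has mean at most $(\lambda+1)/N$.

By Doob's inequality, $\max_{\lambda\le\lambda_N}|\hat\sigma_{N,\lambda}(h)-1|\to0$ in probability for every deterministic $\lambda_N=o(N)$. Since $\Lambda_N/N\to0$ in probability, we can choose such a sequence with $\mathbb P^\circ(\Lambda_N>\lambda_N)\to0$.

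**(iii)** Put $y=(1-\alpha)/4$. There is $\epsilon\in(0,1)$ such that $\mathbb P(|W_N^0|\le R_N)\ge3y$ for every $N$, every $\tau\le\epsilon N$ and every model in $\mathcal C_N(\tau)$. Otherwise we could find violating models along a subsequence with $\tau/N\to0$. Completing the sequence with the reference model would contradict the hypothesis.

By Theorem 3.2, after decreasing $\epsilon$, these models also satisfy $\mathbb P(|W_N^0|\le y\sigma_N(h))\le2y$. Hence
$$
\mathbb P\big(R_N>y\,\sigma_N(h)\big)\ge y .
$$
Given $x>0$, take $\tau=\lfloor\epsilon N\rfloor$ and $\theta=ex/(y\sqrt\tau)$, which is at most one for large $N$. By (B.1), $y\,\sigma_N(h)\ge x$, so $\mathbb P^\varsigma(R_N\ge x)\ge y$ for every $\varsigma$. Lemma B.1 gives $\mathbb P^\circ(R_N\ge x)\ge y^2e^{-N\theta^2}$. Letting $N\to\infty$ proves the claim with $c_1=y^2$ and $c_2=e^2/(y^2\epsilon)$. ∎
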